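# Noise, Jumps and Rough Volatility: The Minimax Rate and the Robustness Frontier for Integrated Quarticity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately integrated quarticity (IQ) can be estimated from $N$ noisy prices when volatility is rough and, on average, $K$ tick returns are altered arbitrarily. Spot variance is bounded above and below and has Hölder exponent $H$ in third mean. Leverage is allowed through a semimartingale factor but not through the rough factor. The noise is conditionally independent and sub-Gaussian, and the alterations may depend on the whole sample. For a fixed noise level, $H<1/4$ and $K=0$, the minimax error is of exact order $N^{-6H/(4H+5)}$. This is smaller than the error $N^{-H}$ attainable from $\sqrt N$ exact prices, the usual benchmark for pre-averaging. As $K$ grows, the rate passes through three regimes, which we identify up to logarithmic factors. We also find the trade-off between the two kinds of robustness. Over the relevant range of $s$, among estimators whose sensitivity to altered returns is $N^s$ times the minimum, the smallest worst-case error under rough volatility is $N^{-H(1+4s/5)+o(1)}$. One family of filtered block functionals attains all these rates. The results hold for every integrated power variation other than integrated variance.

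**Keywords:** Integrated Quarticity, Minimax Rate, Rough Volatility, Microstructure Noise, Functional Filtering, Jump Robustness

**JEL classification:** C14; C22; C58.

## 1 Introduction

High-frequency prices allow the variation of an asset's returns to be measured day by day. Assessing the precision of such a measurement, or testing it for jumps, requires a second quantity, the integrated quarticity $IQ=\int_0^1\sigma_t^4\,dt$. It is much harder to estimate than the integrated variance $IV=\int_0^1\sigma_t^2\,dt$.

Andersen, Dobrev and Schaumburg (2014), henceforth ADS, isolate three sources of difficulty: microstructure noise, jumps and data errors, and intraday variation in volatility. They treat the first by pre-averaging. They treat the second by order statistics and by discarding implausible values of a block functional. Both remedies lengthen the window over which volatility is regarded as constant, and their evidence shows that the third source then produces a sizeable downward bias. They also point out that robust estimators can confuse rapid movements in volatility with jumps.

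This leaves a basic question. Is the conflict a defect of particular estimators, or a limit on what the data can reveal? We answer it at the level of convergence rates. Our model has bounded volatility whose rough component is exogenous, conditionally independent sub-Gaussian noise, and an expected number $K$ of tick returns that may be altered in any way.

Our first contribution is the minimax rate. For a fixed noise level and Hölder exponent $H<1/4$, the smallest worst-case mean absolute error is, up to logarithmic factors,

$$
\begin{cases}
N^{-6H/(4H+5)}, & K\le N^{1/4},\\[2pt]
(K^4/N^7)^{H/(4H+5)}, & N^{1/4}\le K\le N^{1/2-H},\\[2pt]
K/\sqrt N, & N^{1/2-H}\le K\le N^{1/2}.
\end{cases}\tag{1}
$$

There is no logarithmic gap when $K\le N^{1/4}/\log^6N$. Theorem 3 covers all $H\le 1$, all bounded noise levels and all smooth nonlinear functionals.

The second contribution is an estimator that attains (1). Pre-averaging turns $N$ noisy prices into about $\sqrt N$ returns that are then treated as exact. But even $\sqrt N$ exact prices permit no error smaller than $N^{-H}$, so the first line of (1) requires information from inside the pre-averaging window. We obtain it by multiplying pre-averaged returns by a realized kernel with a much shorter bandwidth.

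The third contribution shows that this gain must be paid for in robustness. Altering a small number of returns can give a noisy Brownian motion exactly the law of a noisy rough-volatility process. This yields a frontier, valid for all estimators, between sensitivity to altered returns and error under rough volatility (Theorem 4). Filtered pre-averaging lies at its most robust end.

Section 2 gives the setting and reviews earlier work. Section 3 constructs the estimator, Section 4 establishes its optimality, and Section 5 concludes. The Appendix contains the proofs.

## 2 Overview of the Estimation Problem

### 2.1 The Theoretical Setting

Let $B$ be a Brownian motion for a filtration $(\mathcal F_t)$. The efficient log price is

$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dB_s,\qquad c_t=\sigma_t^2,\qquad 0\le t\le1,$$

with $\mu$ and $\sigma>0$ progressively measurable. Fix $H\in(0,1]$, $L>0$ and $0<c_-<c_+$.

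**Assumption 1** We have $|\mu_t|\le L$ and $c_-\le c_t\le c_+$. For $s<t$,

$$E|c_t-c_s|^3\le L^3(t-s)^{3H},\qquad E\big(\sigma_t-E[\sigma_t\mid\mathcal F_s]\big)^2\le L^2(t-s).\tag{2}$$

Exogenous factors can be placed in $\mathcal F_0$, so the second condition restricts only leverage. For example, let $\sigma_t$ be a Lipschitz function, with values in $[\sqrt{c_-},\sqrt{c_+}]$, of two factors. The first is an Itô semimartingale with bounded characteristics and bounded jumps, arbitrarily correlated with $B$. The second is an independent fractional Brownian motion with Hurst index $H\le1/3$. Then (2) holds for some $L$. A rough factor driven by $B$ itself is not covered.

**Assumption 2** The noisy prices are $Y_i=X_{i/N}+u_i$ for $0\le i\le N$, where $u_i=\omega_ie_i$. The scale $\omega_i$ is $\mathcal F_{i/N}$-measurable, with $|\omega_i|\le\omega\le1$. The $e_i$ are independent of each other and of $\mathcal F_1$, and $E\exp(te_i)\le\exp(t^2/2)$ for all real $t$.

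**Assumption 3** The observed returns $r_1,\dots,r_N$ satisfy

$$E\,\#\{i:\ r_i\ne Y_i-Y_{i-1}\}\le K.$$

A price jump alters one return, and an isolated recording error alters two. We do not restrict the size or timing of the alterations, which may depend on the entire sample.

Let $\mathcal P(H,\omega,K)$ be the class of models satisfying Assumptions 1–3. Both $\omega$ and $K$ may depend on $N$. For $g\in C^3[c_-,c_+]$, the target and the minimax risk are

$$\theta=\int_0^1g(c_t)\,dt,\qquad \mathcal R_N=\inf_{\hat\theta}\ \sup_{\mathcal P(H,\omega,K)}E|\hat\theta(r_1,\dots,r_N)-\theta|.$$

The choice $g(x)=x^{p/2}$ gives the integrated power variation of order $p$, and $p=4$ gives IQ. The natural pre-averaging window has length

$$b=\frac1N+\frac{\omega}{\sqrt N}.$$

Throughout, $N$ is sufficiently large. Unless stated otherwise, constants do not depend on $N$, $\omega$, $K$ or the tuning parameter $R$ introduced below.

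### 2.2 Earlier Approaches

Barndorff-Nielsen and Shephard (2002) introduced realized quarticity. Without noise, efficient estimation under semimartingale volatility is developed by Mykland and Zhang (2009) and Jacod and Rosenbaum (2013). Li and Liu (2021) allow more general volatility dynamics.

With noise, the parametric rate is $N^{-1/4}$ (Gloter and Jacod, 2001). Podolskij and Vetter (2009) and Jacod et al. (2009) develop pre-averaging. Reiß (2010) obtains efficient estimators of integrated powers for sufficiently smooth deterministic volatility. The closest result is that of Chen (2018), who attains $N^{-1/4}$ for smooth functionals with noise and jumps when volatility is an Itô semimartingale.

These results for noisy prices do not reach the values of $H$ near $0.1$ reported by Gatheral, Jaisson and Rosenbaum (2018). The minimax theory of Chong et al. (2024) concerns the parameters of a rough volatility model rather than functionals of its path. We know of no published minimax rate for IQ under noise when $H<1/4$, even for $K=0$.

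We borrow several ideas. Functional filtering is due to ADS, flat-top realized kernels to Barndorff-Nielsen et al. (2008), and the use of interleaved subgrids to Zhang, Mykland and Aït-Sahalia (2005). The threshold $1/4$, mixtures of oscillating alternatives and expansion around a pilot estimate come from the theory of nonlinear functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Koike (2017) shows, for lead-lag parameters, that noisy prices can resolve times shorter than $N^{-1/2}$. Assumption 3 is a version of the strong contamination model (Diakonikolas and Kane, 2023).

## 3 Cross-Scale Estimation

### 3.1 The Block Functional

Put $m=\lceil Nb\rceil$ and $M=4m+4$. The estimator has one free parameter, a resolution

$$1\le R\le\min(Nb,\,b^{-1/5}).\tag{3}$$

Set $q=m/R$ and $h=b/R$. Let $w_j=\min(j,m+1-j)/(m+1)$. Fix a smooth even function $\kappa$ with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

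For a price sequence $y$, block $i$ consists of ticks $i+1,\dots,i+M$. Split it into four interleaved subgrids, with returns

$$d_j^\alpha=y_{i+4j+\alpha}-y_{i+4(j-1)+\alpha},\qquad 1\le j\le m,\quad 1\le\alpha\le4.$$

Define pre-averaged returns and realized kernels by

$$P^\alpha=\sum_jw_jd_j^\alpha,\qquad Q^{\alpha\beta}=\sum_{j,l}w_jw_l\,\kappa\Big(\frac{j-l}{q}\Big)d_j^\alpha d_l^\beta .$$

The local quarticity estimate is

$$f_i(y)=\frac1D\Big(P^1P^2Q^{34}+P^1P^3Q^{24}+P^1P^4Q^{23}-P^1P^2P^3P^4\Big),\tag{4}$$

where the constant $D$ makes the mean equal to one for a standard Brownian motion.

Each term of (4) uses every subgrid once, so noise causes no bias. The last term cancels the products of variances at distant times in the block. The mean that remains is an average of $c_sc_t$ over $|s-t|\le30h$, although the block is of order $R$ times longer. For $R=1$, (4) is a multiple of $P^1P^2P^3P^4$, an ordinary pre-averaged quarticity.

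We also need a matching local variance estimate. With $B'$ an auxiliary standard Brownian motion sampled at the ticks, set

$$v_i(y)=\tfrac12\big(E_{B'}f_i(y+B')-f_i(y)-1\big).$$

This is a deterministic quadratic form in the returns. We write $v_i^\circ$ for its version with $R=1$.

### 3.2 Filtering and General Power Variation

Let $[x]_a=x\mathbf 1\{|x|\le a\}$, $\tau=\log^3N$ and $k=\lceil h^{2/3}/b\rceil$. Evaluate all functionals on the observed returns. For $i\in\mathcal I=\{kM,\dots,N-M\}$, let the pilot $\hat c_i$ be the point of $[c_-,c_+]$ nearest to $k^{-1}\sum_{l=1}^k[v^\circ_{i-lM}]_\tau$. Put

$$\Psi(a,v,f)=g(a)+g'(a)(v-a)+\tfrac12g''(a)(f-2av+a^2),$$

$$\hat\theta_R=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\Psi\big(\hat c_i,\,[v_i]_{\tau R^{5/2}},\,[f_i]_{\tau R^{5/2}}\big).$$

For IQ we have $\Psi(a,v,f)=f$. No pilot is then needed, and the estimator is simply the average of the filtered values of (4).

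**Proposition 1** *Under Assumptions 1–3, for $g\in C^3[c_-,c_+]$ and $R$ satisfying (3),*

$$E|\hat\theta_R-\theta|\le C\Big\{(b/R)^{2H}+R^{5/2}\big(b^{1/2}+Kb\log^6N\big)\Big\}.$$

*On any sample, changing one return changes $\hat\theta_R$ by at most $CbR^{5/2}\log^6N$.*

Thus a finer resolution reduces the bias from time-varying volatility by the factor $R^{2H}$. It inflates the bounds on both the sampling error and the effect of a jump by $R^{5/2}$.

## 4 The Limits of Robust Estimation

### 4.1 Altered Returns Can Imitate Rough Volatility

Fix $c_0\in(c_-,c_+)$. The *Brownian benchmark* $\mathbb P_0$ has zero drift, constant variance $c_0$ and independent $\mathcal N(0,\omega^2)$ noise. Let $n$ be the largest power of two not exceeding $\max(1,\omega\sqrt{N/c_0})$, so that $n\asymp Nb$.

Say that a model is *$\Delta$-close* to $\mathbb P_0$ if its unaltered returns satisfy two conditions:

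1. Their law is within total variation distance $\Delta b^{-1/2}$ of the benchmark law.
2. They can be coupled with the benchmark returns so that the expected number of differing returns is at most $\Delta b^{-1}\log N$.

**Proposition 2** *There are constants $\delta_0,C>0$ with the following properties.*

*(a) Let $g''(c_0)\ne0$, let $R\in\{1,2,4,\dots,n\}$, and let $0<\delta\le\delta_0(b/R)^H$. There is a model in $\mathcal P(H,\omega,0)$ under which $IV=c_0$ and $\theta$ is a constant with $|\theta-g(c_0)|\ge\delta^2/C$, and which is $C\delta^2R^{-5/2}$-close to $\mathbb P_0$. If $R=n$, its returns have exactly the benchmark law.*

*(b) Let $g'(c_0)\ne0$ and $0<\delta\le\delta_0$. The benchmark with $c_0$ replaced by $c_0(1+\delta)$ has $|\theta-g(c_0)|\ge\delta/C$ and is $C\delta$-close to $\mathbb P_0$.*

The coupling is the main step. A total variation argument would replace whole blocks of $n$ returns. We show that, up to a logarithm, altering single returns is as effective as altering the same number of blocks.

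### 4.2 The Minimax Rate

Define

$$\rho(\varepsilon)=\min\Big\{1,\ \varepsilon+\big(\varepsilon b^{5/2}\big)^{\frac{4H}{4H+5}}+N^{-2H}\Big\}.$$

**Theorem 3** *Let $g\in C^3[c_-,c_+]$ be non-affine and let $H\in(0,1]$. Over the class defined by Assumptions 1–3, uniformly in $0\le\omega\le1$ and $K\ge0$,*

$$C^{-1}\rho\Big(b^{1/2}+\frac{Kb}{\log N}\Big)\le\mathcal R_N\le C\rho\big(b^{1/2}+Kb\log^6N\big).$$

*In particular, for fixed $\omega>0$ and $K\le N^{1/4}/\log^6N$,*

$$\mathcal R_N\asymp N^{-\min\{1/4,\ 6H/(4H+5)\}}.$$

Three consequences deserve comment. First, taking $b\asymp N^{-1/2}$ gives (1). Second, for $\omega=K=0$ the rate is $N^{-1/2}+N^{-2H}$. Hence, when $H<1/4$, a sample of $N$ noisy prices is worth polynomially more than $\sqrt N$ exact ones. Third, the middle regime of (1) requires all three imperfections. It disappears without noise and for $H\ge1/4$, so it cannot be seen by studying the imperfections one at a time.

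### 4.3 The Robustness Frontier

Now fix $\omega>0$, and let constants depend on it. Say that an estimator has *sensitivity at most $S\ge1$* if, under the Brownian benchmark,

$$E|\hat\theta-g(c_0)|\le S\big(N^{-1/4}+KN^{-1/2}\big)\tag{5}$$

for every $K\ge0$ and every alteration allowed by Assumption 3. This is a requirement at a single constant volatility level. Define the *rough-volatility risk* as the worst error when no return is altered:

$$\mathcal V(\hat\theta)=\sup_{\mathcal P(H,\omega,0)}E|\hat\theta-\theta|.$$

**Theorem 4** *Fix $\omega>0$ and $H<1/4$, and let $g\in C^3[c_-,c_+]$ with $g''(c_0)\ne0$. Every estimator with sensitivity at most $S$ satisfies*

$$\mathcal V(\hat\theta)\ge C^{-1}N^{-H}(S\log N)^{-4H/5}-SN^{-1/4}.\tag{6}$$

*Let $0\le s<s^*=5(1-4H)/(16H+20)$. Then every estimator with sensitivity at most $N^{s+o(1)}$ has*

$$\mathcal V(\hat\theta)\ge N^{-H(1+4s/5)-o(1)}.$$

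*With $R=N^{2s/5}$, the estimator $\hat\theta_R$ has sensitivity at most $CN^s\log^6N$ and $\mathcal V(\hat\theta_R)\le CN^{-H(1+4s/5)}$.*

At $s=0$, the theorem supports the strategy of ADS. Among estimators with sensitivity $N^{o(1)}$, none improves on the exponent of filtered pre-averaged quarticity. As $s$ approaches $s^*$, the exponent approaches $6H/(4H+5)$.

It also follows that no single estimator attains the rates of Theorem 3 for all $H$ and $K$, even up to logarithms. Optimality for smooth volatility and every $K$ forces $s=0$, while optimality for $H<1/4$ and $K=0$ rules this out.

ADS recommend basing inference on the ratio $IQ/IV^2$. The ratio is subject to the same limit.

**Corollary 5** *For fixed $\omega>0$, $H\le1/4$ and $K\le N^{1/2-H}$, the bounds of Theorem 3 also hold for the minimax risk of estimating $IQ/IV^2$.*

### 4.4 Illustration

Take $H=1/8$ and a fixed noise level. Ignoring logarithms, the frontier runs from error $N^{-1/8}$ with sensitivity one to error $N^{-3/22}$ with sensitivity $N^{5/44}$. Along it, dividing the error by $N^a$ multiplies the sensitivity by $N^{10a}$. The information inside the pre-averaging window can therefore be recovered, but a small gain in accuracy costs a large loss of robustness.

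## 5 Conclusion

Under Assumptions 1–3, the conflict between robustness to altered returns and robustness to rapidly varying volatility is a property of the data. We have found the minimax rate that results from it, the frontier between the two objectives, and a family of block functionals that traces this frontier.

Several questions remain. The bounds differ by logarithmic factors when $K$ is large. The lower bounds that involve $K$ use alterations that may anticipate later prices, and non-anticipating jumps might be less harmful. We do not treat serially dependent noise or leverage in the rough factor, and we make no claims about limit distributions or small-sample performance.

## References

Andersen, T. G., D. Dobrev, and E. Schaumburg (2014). A robust neighborhood truncation approach to estimation of integrated quarticity. *Econometric Theory 30*, 3–59.

Barndorff-Nielsen, O. E., P. R. Hansen, A. Lunde, and N. Shephard (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. *Econometrica 76*, 1481–1536.

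Barndorff-Nielsen, O. E. and N. Shephard (2002). Estimating quadratic variation using realized variance. *Journal of Applied Econometrics 17*, 457–477.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A 50*, 381–393.

Birgé, L. and P. Massart (1995). Estimation of integral functionals of a density. *Annals of Statistics 23*, 11–29.

Chen, R. Y. (2018). Inference for volatility functionals of multivariate Itô semimartingales observed with jump and noise. arXiv:1810.04725.

Chong, C., M. Hoffmann, Y. Liu, M. Rosenbaum, and G. Szymanski (2024). Statistical inference for rough volatility: Minimax theory. *Annals of Statistics 52*. arXiv:2210.01214.

Diakonikolas, I. and D. M. Kane (2023). *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press.

Gatheral, J., T. Jaisson, and M. Rosenbaum (2018). Volatility is rough. *Quantitative Finance 18*, 933–949.

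Gloter, A. and J. Jacod (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM: Probability and Statistics 5*, 225–242.

Jacod, J., Y. Li, P. A. Mykland, M. Podolskij, and M. Vetter (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and Their Applications 119*, 2249–2276.

Jacod, J. and M. Rosenbaum (2013). Quarticity and other functionals of volatility: Efficient estimation. *Annals of Statistics 41*, 1462–1484.

Koike, Y. (2017). On the asymptotic structure of Brownian motions with a small lead-lag effect. *Journal of the Japan Statistical Society 47*.

Li, J. and Y. Liu (2021). Efficient estimation of integrated volatility functionals under general volatility dynamics. *Econometric Theory 37*, 664–707.

Mykland, P. A. and L. Zhang (2009). Inference for continuous semimartingales observed at high frequency. *Econometrica 77*, 1403–1445.

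Podolskij, M. and M. Vetter (2009). Estimation of volatility functionals in the simultaneous presence of microstructure noise and jumps. *Bernoulli 15*, 634–658.

Reiß, M. (2010). Asymptotic equivalence and sufficiency for volatility estimation under microstructure noise. arXiv:1001.3006.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Zhang, L., P. A. Mykland, and Y. Aït-Sahalia (2005). A tale of two time scales: Determining integrated volatility with noisy high-frequency data. *Journal of the American Statistical Association 100*, 1394–1411.

## A Proofs

### A.1 Notation and Preliminary Results

We write $x\lesssim y$ for $x\le Cy$ and $\|\cdot\|_p$ for the $L^p$ norm. Let $\mathcal G_i=\mathcal F_{i/N}\vee\sigma(e_0,\dots,e_i)$. The definitions give

$$Nb\le m\le2Nb,\qquad M\le12Nb,\qquad \omega^2/m\le b,\qquad 1\le q\le m.$$

**Lemma 6** *We have $D\gtrsim b^2/R$. There is a symmetric probability density $\Gamma_i$ on $(i/N,(i+M)/N]^2$ that vanishes for $|s-t|>30h$ and whose marginal $\gamma_i$ satisfies $\sum_{i\in\mathbb Z}\gamma_i=N$. For a continuous Gaussian martingale with deterministic spot variance $c$, observed without noise,*

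$$Ef_i=\iint\Gamma_i(s,t)c_sc_t\,ds\,dt,\qquad Ev_i=\int\gamma_i(t)c_t\,dt.$$

**Proof.** Let $I_j^\alpha$ be the time interval spanned by $d_j^\alpha$. Define $w^\alpha(t)=w_j$ on $I^\alpha_j$ and $k^{\alpha\beta}(s,t)=w_jw_l\kappa((j-l)/q)$ on $I_j^\alpha\times I_l^\beta$, both zero elsewhere. Intersecting intervals have $|j-l|\le1\le q$. Hence $k^{\alpha\beta}(t,t)=w^\alpha(t)w^\beta(t)$, and so $EQ^{\alpha\beta}=EP^\alpha P^\beta$.

The Gaussian fourth-moment formula now gives

$$EP^1P^2Q^{34}=EP^1P^2\,EP^3P^4+\iint\big\{w^1(s)w^2(t)+w^2(s)w^1(t)\big\}k^{34}(s,t)\,c_sc_t\,ds\,dt,$$

and likewise for the next two terms of (4). The three products of expectations add up to $EP^1P^2P^3P^4$ and cancel. Therefore $D\,Ef_i$ is the integral of $c_sc_t$ against a nonnegative kernel, which vanishes for $N|s-t|>8q+7$. Note that $8q+7\le 30Nh$. Symmetrize this kernel and divide by $D$ to obtain $\Gamma_i$.

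The four intervals $I_j^1,\dots,I_j^4$ share one tick interval, and at least $m/2$ consecutive weights are at least $1/4$. Thus

$$D\ge N^{-2}\sum_{|j-l|\le q}w_j^2w_l^2\gtrsim mq/N^2\ge b^2/R.$$

The density $\gamma_0$ is constant on tick intervals and $\gamma_i(t)=\gamma_0(t-i/N)$, so $\sum_i\gamma_i=N$. Finally, adding $B'$ replaces $c$ by $c+1$, which yields the formula for $Ev_i$. ∎

**Lemma 7** *Under Assumptions 1 and 2, evaluate $f_i$ and $v_i$ on $Y$. For $p\ge2$,*

$$\|f_i\|_p+\|v_i\|_p\lesssim p^2R^{5/2},\tag{7}$$

$$E\Big|E[f_i\mid\mathcal G_i]-\iint\Gamma_i\,c_sc_t\Big|+E\Big|E[v_i\mid\mathcal G_i]-\int\gamma_i\,c_t\Big|\lesssim b^{1/2}R.\tag{8}$$

**Proof.** Write $\kappa(x)=\int e^{\mathrm i\xi x}\nu(\xi)\,d\xi$ with $\nu$ rapidly decreasing. With $P^\alpha(\xi)=\sum_jw_je^{\mathrm i\xi j/q}d_j^\alpha$, we have

$$Q^{\alpha\beta}=\int P^\alpha(\xi)P^\beta(-\xi)\nu(\xi)\,d\xi.\tag{9}$$

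Subscripts $X$ and $u$ denote the signal and noise parts. Since $\mu$ and $\sigma$ are bounded, $\|P_X^\alpha(\xi)\|_p\lesssim\sqrt{pb}$. Summation by parts writes $P_u^\alpha(\xi)$ as a combination of $m+1$ noise variables, with coefficients bounded by $1/m+|\xi|/q$. Hence

$$\|P_u^\alpha(\xi)\|_p\lesssim\sqrt{pb}\,(1+|\xi|R).$$

By (9), the parts of $Q^{\alpha\beta}$ with at least one signal factor have $L^p$ norm $\lesssim pbR$.

For the pure noise part, sum by parts in both indices. The coefficients are the mixed second differences of $w_jw_l\kappa((j-l)/q)$. They are $O(q^{-2})$, and $O(mq)$ of them are nonzero. Given $\mathcal F_1$, the two subgrids carry independent noise. Applying the sub-Gaussian moment bound to each in turn, with Minkowski's inequality in between, bounds the $L^p$ norm by

$$Cp\,\omega^2(m/q^3)^{1/2}\lesssim pbR^{3/2}.$$

Also $\|P^\alpha\|_p\lesssim\sqrt{pb}$. Hölder's inequality and $D\gtrsim b^2/R$ now give (7) for $f_i$.

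Since $f_i$ is linear in each subgrid, averaging over the noise in the block gives $E[f_i(Y)\mid\mathcal G_i]=E[f_i(X)\mid\mathcal F_{i/N}]$. On the block, put $\tilde\sigma_t=E[\sigma_t\mid\mathcal F_{i/N}]$ and $d\tilde X=\tilde\sigma\,dB$. By (2) and the bound on the drift, $\|P^\alpha_{X-\tilde X}(\xi)\|_2\lesssim b$. Using (9), replace $X$ by $\tilde X$ one factor at a time, and bound the other three factors in $L^6$. This gives

$$E|f_i(X)-f_i(\tilde X)|\lesssim b\cdot b^{3/2}/D\lesssim b^{1/2}R.$$

Given $\mathcal F_{i/N}$, Lemma 6 applies to $\tilde X$. Replacing $\tilde\sigma^2$ by $c$ in the result costs $O(b^{1/2})$ in $L^1$. This proves (8) for $f_i$.

The same arguments apply to $Y+B'$. By the definition of $v_i$ and Jensen's inequality, both bounds follow for $v_i$. ∎

### A.2 Proposition 1: The Upper Bound

We first use the unaltered data $Y$ and omit all filters.

*The pilot.* By (3), $h^{2/3}/b=(b^{1/2}R)^{-2/3}\ge1$. Thus $kb\le2h^{2/3}$ and $k^{-3/2}\le b^{1/2}R$. For $t$ in block $i$, split $k^{-1}\sum_lv^\circ_{i-lM}-c_t$ into three terms:

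- An average of $k$ martingale differences, with $L^3$ norm $\lesssim k^{-1/2}$ by (7) and Burkholder's inequality.
- The average of the errors in (8), with $L^1$ norm $\lesssim b^{1/2}$.
- The average of $\int\gamma^\circ_{i-lM}(s)(c_s-c_t)\,ds$, with $L^3$ norm $\lesssim(kb)^H$. Here $\gamma^\circ$ is $\gamma$ for $R=1$.

After projection the error is bounded, so the second term contributes to the third moment only through its $L^1$ norm. Therefore

$$E|\hat c_i-c_t|^3\lesssim b^{1/2}R+h^{2H}.\tag{10}$$

*Sampling error.* Let $\Psi_i=\Psi(\hat c_i,v_i,f_i)$. The variables $\Psi_i-E[\Psi_i\mid\mathcal G_i]$ have variance $\lesssim R^5$ and are uncorrelated at lags of $M$ or more. Their average has $L^2$ norm $\lesssim b^{1/2}R^{5/2}$.

*Bias.* The pilot is $\mathcal G_i$-measurable, and

$$\iint\Gamma_i\,c_sc_t=\int\gamma_i\,c_t^2-\tfrac12\iint\Gamma_i\,(c_s-c_t)^2.$$

The last term has mean $\lesssim h^{2H}$. By (8), up to an $L^1$ error $\lesssim b^{1/2}R+h^{2H}$, the conditional mean $E[\Psi_i\mid\mathcal G_i]$ equals

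$$\int\gamma_i(t)\Big\{g(\hat c_i)+g'(\hat c_i)(c_t-\hat c_i)+\tfrac12g''(\hat c_i)(c_t-\hat c_i)^2\Big\}dt.$$

By Taylor's theorem and (10), this is $\int\gamma_i\,g(c_t)\,dt$ up to an error of the same order. The average of the $\gamma_i$ over $\mathcal I$ is a probability density on $[0,1]$ bounded by $N/|\mathcal I|=1+O(b^{2/3})$. Its $L^1$ distance from the uniform density is thus $O(b^{2/3})$. The total error is $\lesssim h^{2H}+b^{1/2}R^{5/2}$.

*Filtering.* Apply Markov's inequality to (7) with $p=\log N$. For large $N$, the probability that any filter acts on $Y$ is at most $N^{-8}$. By the Cauchy–Schwarz inequality, restoring the filters adds at most $CN^{-4}\tau R^{5/2}$ to the risk, which is negligible.

*Altered returns.* One return enters at most $M$ terms of each of the sequences $f_i$, $v_i$ and $v_i^\circ$. Each $v_i^\circ$ enters at most $k$ pilots, with weight $1/k$. Changing the return therefore changes the pilots by at most $2\tau M$ in total.

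On the filtered range, $\Psi$ is $C\tau R^{5/2}$-Lipschitz in $a$ and $C$-Lipschitz in $(v,f)$. So $\hat\theta_R$ changes by at most $C\tau^2R^{5/2}M/N\lesssim bR^{5/2}\log^6N$. Summing over the altered returns and taking expectations completes the proof. ∎

### A.3 Proposition 2: The Coupling

**Reduction to one block.** Divide the ticks into $\lceil N/n\rceil\lesssim1/b$ blocks of length $n$, extending the last beyond time one if necessary. Remove the noise at the block endpoints. Restoring this independent noise, identically in both models, and discarding the extra returns increases neither the total variation distance nor the number of differing returns. The blocks are now independent.

Write $c_t=c_0(1+\zeta(t))$, and let $\zeta_i$ be the mean of $\zeta$ over the $i$th tick interval of a block. Put $\lambda=N\omega^2/c_0$, and let $\nabla$ be the $(n-1)\times n$ difference matrix. After scaling by $\sqrt{N/c_0}$, the return vector $x$ of the block is centered Gaussian with covariance

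$$G^{-1}+\operatorname{diag}(\zeta_i),\qquad G=(I+\lambda\nabla^{\top}\nabla)^{-1}.$$

Let $p_i$ be the $i$th column of $G^{1/2}$. Then

$$z=G^{1/2}x\sim\mathcal N(0,I+A),\qquad A=\sum_i\zeta_i\,p_i\otimes p_i .$$

All vector and tensor norms below are Euclidean unless marked as operator norms. If $n\ge2$, then $\|G^{1/2}\nabla^\top\|_{\rm op}\le\lambda^{-1/2}\le1/n$. Hence

$$\Big\|\sum_{i<n}a_i(p_{i+1}-p_i)\Big\|\le\frac{\|a\|}n,\qquad \|p_i-p_l\|\le\frac{|i-l|^{1/2}}n,\qquad \|p_i\|\le\frac2{\sqrt n}.\tag{11}$$

The last bound holds because $G$ fixes constant vectors, so the mean of the $p_i$ has norm $n^{-1/2}$. For $n=1$, (11) is trivial.

**The alternatives.** For part (a), divide each block into $R$ cells of $n/R$ ticks. Let $(W_{kl})$ be an $R\times R$ matrix of signs with orthogonal rows. Pattern $k$ is

$$\zeta(t)=\delta W_{kl}\sin(2\pi NRt/n)\quad\text{on cell }l.$$

In each complete block, independently choose $k$ uniformly and multiply the pattern by a fair sign. Put $\zeta=0$ on an incomplete final block, and make the whole path $\mathcal F_0$-measurable.

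Every path satisfies $|\zeta(t)-\zeta(s)|\le2\pi\delta(NR|t-s|/n)^H$, so Assumption 1 holds for small $\delta_0$. All paths have $IV=c_0$ and the same value of $\theta$. Since $g''(c_0)\neq0$, Taylor's theorem gives $|\theta-g(c_0)|\gtrsim\delta^2$. If $R=n$, every $\zeta_i$ vanishes and the returns have the benchmark law.

For part (b), set $R=1$ and use the single pattern $\zeta\equiv\delta$ on all blocks, with no random sign. Since $g'(c_0)\ne0$, we have $|\theta-g(c_0)|\gtrsim\delta$.

Let $A_k$ be the matrix of pattern $k$, and put $\eta=2\delta/R$, which we may take to be at most $1/2$. We claim that in both cases there are vectors $Z_i^k$ such that

$$A_k=\operatorname{sym}\sum_ip_i\otimes Z_i^k,\qquad \Big\|\sum_{i\in I}Z_i^k\Big\|\le\eta|I|^{1/2},\qquad \Big\|\sum_kt_kA_k\Big\|\le\eta\|t\|\tag{12}$$

for every interval $I$ and every $t\in\mathbb R^R$.

In case (b), take $Z_i=\delta p_i$, and use $G\le I$ and $\operatorname{tr}G\le4$.

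In case (a), let $U_i^k=\sum_{l\le i}\zeta_l$ for pattern $k$. These sums vanish at the ends of the cells and satisfy $|U_i^k|\le\delta n/(2R)$. The vectors $U^k$ are orthogonal because the rows of $W$ are. Summation by parts gives

$$A_k=-\operatorname{sym}\sum_{i<n}U_i^k\,(p_i+p_{i+1})\otimes(p_{i+1}-p_i).$$

Take $Z_i^k=-U_i^k(p_{i+1}-p_i)-U_{i-1}^k(p_i-p_{i-1})$, omitting the terms with $U_0^k=U_n^k=0$. The second claim in (12) follows from (11). So does the third, since

$$\Big\|\sum_kt_kA_k\Big\|\le4n^{-3/2}\Big\|\sum_kt_kU^k\Big\|\le\frac{2\delta}R\|t\|.$$

Consequently the Gram matrix $\Lambda_{kl}=\langle A_k,A_l\rangle$ has operator norm at most $\eta^2$. Its entrywise $j$th power is a principal submatrix of $\Lambda^{\otimes j}$, so

$$\big\|(\Lambda_{kl}^{\,j})_{k,l}\big\|_{\rm op}\le\eta^{2j},\qquad j\ge1.\tag{13}$$

**Hermite expansion.** Let $E_0$ and $E_1$ denote expectation for one block under the benchmark and the alternative. Expand a square-integrable function of $z$ in Hermite tensors,

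$$F(z)=\sum_{d\ge0}\langle F_d,\mathrm{He}_d(z)\rangle/\sqrt{d!},\qquad E_0F^2=\sum_d\|F_d\|^2,$$

with each $F_d$ symmetric. Under $\mathcal N(0,I+A)$, the generating function $\exp(t^\top z-\|t\|^2/2)$ has mean $\exp(t^\top At/2)$. Hence odd Hermite tensors have mean zero, and $\mathrm{He}_{2j}$ has mean $(2j-1)!!\operatorname{sym}A^{\otimes j}$. Since $\|A_k\|_{\rm op}\le1/2$, the likelihood ratio is square integrable, and

$$E_1F-E_0F=\sum_{j\in\mathcal J}a_j\langle F_{2j},\Theta_j\rangle,\qquad \Theta_j=\frac1R\sum_kA_k^{\otimes j}.\tag{14}$$

Here $a_j=(2j-1)!!/\sqrt{(2j)!}\le1$. In case (a) the random sign gives $\mathcal J=\{2,4,\dots\}$, while in case (b) $\mathcal J=\{1,2,\dots\}$. Put

$$\Delta=R^{-1/2}\sum_{j\in\mathcal J}\eta^j.$$

Then $\Delta\lesssim\delta^2R^{-5/2}$ in case (a) and $\Delta\lesssim\delta$ in case (b).

**Total variation.** By (13), $\|\Theta_j\|^2=R^{-2}\sum_{k,l}\Lambda_{kl}^j\le\eta^{2j}/R$. By (14), the chi-square divergence of one block is at most $\Delta^2$, and so is its Kullback–Leibler divergence. Summing over blocks and applying Pinsker's inequality bounds the total variation distance by $C\Delta b^{-1/2}$.

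**The number of differing returns.** The Hamming distance, which counts differing coordinates, is a lower semicontinuous metric on $\mathbb R^n$. We use the Kantorovich–Rubinstein theorem for such metrics (Villani, 2003, Theorems 1.3 and 1.14). It states that the least expected distance over all couplings is attained and equals the supremum of $E_1F-E_0F$ over measurable $1$-Lipschitz functions $F$.

Take $F$ that is $1$-Lipschitz for the Hamming distance in $x$, and view it as a function of $z$. It is bounded. Its oscillation is at most one along any line with direction $p_i$, and at most two along any line with direction $p_i-p_l$.

For a unit vector $e$ and $d\ge1$,

$$\|F_d(e,\cdot)\|^2\le E_0\operatorname{Var}_0\big(F\mid z-\langle z,e\rangle e\big).$$

To see this, rotate $e$ to the first coordinate. The right side is the sum, over all orders, of the squared tensor entries with at least one index equal to one. The left side includes only those of order $d$ whose first index is one.

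Fix $j\in\mathcal J$ and set $\phi_i=F_{2j}(p_i,\cdot)$. The oscillation bounds and (11) give

$$\|\phi_i\|\le n^{-1/2},\qquad\|\phi_i-\phi_l\|\le|i-l|^{1/2}/n.\tag{15}$$

By (12) and the symmetry of $F_{2j}$,

$$\langle F_{2j},\Theta_j\rangle=\sum_i\langle\phi_i,V_i\rangle,\qquad V_i=\frac1R\sum_kZ_i^k\otimes A_k^{\otimes(j-1)}.$$

For an interval $I$, write $Z_I^k=\sum_{i\in I}Z_i^k$. The Gram matrix of these vectors is positive semidefinite, with trace at most $R\eta^2|I|$. Hence, by (13),

$$\Big\|\sum_{i\in I}V_i\Big\|^2=\frac1{R^2}\sum_{k,l}\langle Z_I^k,Z_I^l\rangle\Lambda_{kl}^{\,j-1}\le\frac{\eta^{2j}}R|I|.\tag{16}$$

The value $j=1$ occurs only when $R=1$, where (16) is immediate.

Now let $\phi_i^{(l)}$ be the value of $\phi$ at the first index of the dyadic interval of length $2^l$ containing $i$. Then

$$\phi_i=\phi_1+\sum_{0\le l<\log_2n}\big(\phi_i^{(l)}-\phi_i^{(l+1)}\big).$$

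By (15) and (16), the first term contributes at most $\eta^jR^{-1/2}$ in absolute value to $\sum_i\langle\phi_i,V_i\rangle$. The $l$th difference is constant on each of $n/2^l$ intervals of length $2^l$, and its norm is at most $2^{l/2}/n$. It contributes at most

$$\frac n{2^l}\cdot\frac{2^{l/2}}n\cdot\frac{\eta^j2^{l/2}}{\sqrt R}=\frac{\eta^j}{\sqrt R}.$$

Summing in (14) gives $|E_1F-E_0F|\le(1+\log_2n)\Delta$. Couple each block optimally and independently. The expected number of differing returns is then at most $C\Delta b^{-1}\log N$. ∎

### A.4 Theorem 3: The Minimax Rate

For $\varepsilon\ge b^{1/2}$, put $R_*=(b^{2H}/\varepsilon)^{2/(4H+5)}$. Then $R_*\le b^{-1/5}$ and

$$(b/R_*)^{2H}=\varepsilon R_*^{5/2}=(\varepsilon b^{5/2})^{4H/(4H+5)}.\tag{17}$$

*Upper bound.* Take $\varepsilon=b^{1/2}+Kb\log^6N$, and let $R$ be the point of $[1,Nb]$ nearest to $R_*$. Proposition 1 gives a risk $\lesssim\varepsilon$ if $R_*<1$, and a risk $\lesssim N^{-2H}$ if $R_*>Nb$. Otherwise the risk is at most a multiple of (17). A constant estimator has risk $\lesssim1$.

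*Lower bound.* Since $g$ is not affine, there is an interior point $c_0$ with $g'(c_0)g''(c_0)\ne0$. Take $\varepsilon=b^{1/2}+Kb/\log N$. Suppose that a model with constant target $\theta_1$ is $(\varepsilon/4)$-close to $\mathbb P_0$.

If $b^{1/2}\ge Kb/\log N$, the two laws are within total variation distance $1/2$. Otherwise the coupling alters at most $K$ benchmark returns in expectation. In that case the benchmark, with an alteration allowed by Assumption 3, has exactly the law of the alternative. Either way, the two-point bound gives

$$\mathcal R_N\ge|\theta_1-g(c_0)|/4.$$

We apply this three times. Proposition 2(b), with $\delta$ a small multiple of $\min(\varepsilon,1)$, gives $\mathcal R_N\gtrsim\min(\varepsilon,1)$. Proposition 2(a) with $R=n$ gives $\mathcal R_N\gtrsim N^{-2H}$. These bounds already dominate the smaller of one and (17), up to a constant, unless $1<R_*<n$.

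In that remaining case, let $R$ be the smallest power of two with $R\ge R_*$, and let $\delta=\delta_1(b/R)^H$ for a small constant $\delta_1$. Then $\delta^2R^{-5/2}\le\delta_1^2\varepsilon$, so Proposition 2(a) gives $\mathcal R_N\gtrsim(b/R_*)^{2H}$. ∎

### A.5 Theorem 4: The Frontier

Here $b\asymp N^{-1/2}$. For a large constant $C_1$, let $R$ be the smallest power of two that is at least $C_1(S\log N)^{2/5}$, or $n$ if that is smaller. Apply Proposition 2(a) with $\delta=\delta_0(b/R)^H$. The resulting model has a constant target $\theta_1$, and

$$d:=|\theta_1-g(c_0)|\gtrsim\delta^2\gtrsim N^{-H}(S\log N)^{-4H/5}.$$

Its returns have the law of benchmark returns with an expected number $K$ of alterations. If $R=n$, then $K=0$. Otherwise

$$SKN^{-1/2}\lesssim S\delta^2R^{-5/2}\log N\le C_1^{-5/2}\delta^2.$$

For $C_1$ large, we thus have $SKN^{-1/2}\le d/2$. Because the laws agree, (5) shows that under the alternative

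$$E|\hat\theta-g(c_0)|\le SN^{-1/4}+d/2.$$

The triangle inequality gives $E|\hat\theta-\theta_1|\ge d/2-SN^{-1/4}$, which is (6).

The condition $s<s^*$ is equivalent to $s-1/4<-H(1+4s/5)$. Under it, the second term of (6) is negligible for $S=N^{s+o(1)}$. Since $s^*<1/4$, the choice $R=N^{2s/5}$ satisfies (3) for large $N$, and Proposition 1 gives both claims about $\hat\theta_R$. ∎

### A.6 Corollary 5: The Ratio

For the upper bound, estimate IQ and IV as in Section A.4, noting that Proposition 1 also covers affine $g$. Project the estimates onto $[c_-^2,c_+^2]$ and $[c_-,c_+]$. The ratio is Lipschitz on this rectangle.

For the lower bound, take $\varepsilon=b^{1/2}+Kb/\log N$. The hypotheses give $\varepsilon\lesssim b^{2H}$. Hence $1\lesssim R_*<n$, and $\rho(\varepsilon)$ has the order of (17). Apply Proposition 2(a) with $g(x)=x^2$, with $R$ the smallest power of two that is at least $\max(1,R_*)$, and with $\delta=\delta_1(b/R)^H$. The alternative leaves IV unchanged, so it changes the ratio by at least a multiple of $\delta^2$. The two-point argument of Section A.4 completes the proof. ∎
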